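# The Sharp Signal Strength for Recovering the Support of a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Liu (2011) showed that, under moment conditions, adaptive thresholding recovers the support of a $p\times p$ covariance matrix from $n$ observations if every nonzero entry is at least $A\sqrt{\log p}$ standard errors from zero, for some $A>4$. We determine how far this constant can be lowered under the same conditions. With at most $s$ nonzero entries per row, the minimax constant is $2+\sqrt{2+2\kappa}$, where $\min(s,n)=p^{\kappa+o(1)}$. It therefore stops growing once $s$ reaches $n$. When $p$ is superpolynomial in $n$ and $\log p=o(n^{1/3})$, it equals $2+\sqrt2$ for sub-Gaussian marginals with no sparsity assumption. Rules that threshold statistics computed from two variables at a time need the constant $2+\sqrt{2+2\alpha}$, where $s=p^{\alpha+o(1)}$, even with an oracle threshold. The minimax constant is attained in polynomial time by a sequential procedure that uses positive semidefiniteness to forecast each entry before testing it. For sub-Gaussian marginals we also find the exact exponent of the minimax error probability. All lower bounds hold for normal data.

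**Keywords:** Adaptive thresholding, covariance matrix, minimax lower bound, mistake bound, phase transition, support recovery.

## 1 Introduction

Suppose that $\mathbf X_1,\dots,\mathbf X_n$ are independent copies of a random vector $\mathbf X=(X_1,\dots,X_p)$ with distribution $F$ and covariance matrix $\Sigma=(\sigma_{ij})$. We want to identify the support
$$\Psi=\{(i,j):i<j,\ \sigma_{ij}\ne0\}$$
without error. The sample covariance $\hat\sigma_{ij}$ has standard error about $(\theta_{ij}/n)^{1/2}$, where $\theta_{ij}=\mathsf{Var}\{(X_i-\mathsf EX_i)(X_j-\mathsf EX_j)\}$. It is thus natural to measure signal strength by the constant $A$ in the condition
$$|\sigma_{ij}|\ge A\sqrt{\frac{\theta_{ij}\log p}{n}}\qquad\text{for all }(i,j)\in\Psi. \tag{1}$$

Thresholding estimators of $\Sigma$ go back to Bickel and Levina (2008) and El Karoui (2008). Rothman, Levina and Zhu (2009) studied their support, and Cai and Zhou (2012) proved that their spectral norm rates are optimal. Cai and Liu (2011) scaled each threshold by an estimate of $\theta_{ij}^{1/2}$, which gives constants that do not depend on $F$. Their Theorem 2 yields exact recovery for every $A>4$, under moment conditions and for any row sparsity. Their Theorem 3 shows, under further assumptions, that the threshold cannot be lowered. It leaves open whether another procedure could succeed with a smaller $A$.

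The normal means model suggests an answer. If $m$ out of $N$ independent unit-variance normal observations have nonzero means, exact recovery requires means of size about
$$\sqrt{2\log N}+\sqrt{2\log m}, \tag{2}$$
and thresholding attains this boundary. See Genovese, Jin, Wasserman and Yao (2012), Butucea, Ndaoud, Stepanova and Tsybakov (2018), and, for thresholding under dependent errors, Gao and Stoev (2020). A covariance matrix with $s=p^{\alpha}$ nonzero entries per row has $N\asymp p^2$ and $m\asymp ps$. Formula (2) then predicts the constant $2+\sqrt{2+2\alpha}$. In particular, it predicts that 4 is optimal when sparsity is unrestricted.

We show that this prediction is correct for thresholding but in general incorrect for the minimax problem. Under the moment conditions of Cai and Liu, the minimax boundary, in standard errors and to first order, is
$$\sqrt{2\log p^2}+\sqrt{2\log\{p\min(s,n)\}}. \tag{3}$$
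The constant 4 is thus optimal only when $\min(s,n)=p^{1-o(1)}$. Without sparsity ($s=p$), the critical values of $A$ are as follows.

| Dimension | Thresholding of pairwise statistics | All procedures |
|---|---|---|
| $p\le n$ | $4$ | $4$ |
| $p=n^\gamma$, $\gamma>1$ | $4$ | $2+\sqrt{2+2/\gamma}$ |
| $\log n\ll\log p\ll n^{1/3}$ | $4$ | $2+\sqrt2$ |

The reason is that the support of a covariance matrix satisfying (1) is predictable. If the signs of its entries are revealed one at a time, one can forecast whether each is zero and be wrong only $O(np)$ times, however dense the matrix is. We test an entry at a high threshold when it is forecast to be zero, and at a low threshold otherwise. The number of wrong forecasts then takes the place of $m$ in (2). This argument uses only the marginal tails of the test statistics. It differs in that respect from methods that gain by exploiting correlated noise, such as that of Hall and Jin (2010).

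The forecasting step comes from online matrix prediction. Relevant regret and mistake bounds were obtained by Hazan, Kale and Shalev-Shwartz (2012) and Herbster, Pasteris and Pontil (2016), and with a log-determinant potential by Christiano (2014) and Liu, Moridomi, Hatano and Takimoto (2020). Our Lemma 2 is an elementary variant of these results. To our knowledge, its use to lower a recovery boundary and the matching lower bounds are new.

Section 2 defines the procedure. Section 3 states its guarantee, the minimax lower bound and the lower bound for pairwise rules. Section 4 discusses an extension and the limits of the results. Section 5 contains the proofs.

## 2 Sequential thresholding for support recovery

Write $L=\log p$, and let $e=(i,j)$ denote a pair with $i<j$. With $\bar X_i=n^{-1}\sum_kX_{ki}$, define, as in Cai and Liu (2011),
$$\hat\sigma_e=\frac1{n-1}\sum_{k=1}^n(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),\qquad 
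\hat\theta_e=\frac1n\sum_{k=1}^n\{(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_e\}^2 .$$
Put $T_e=\hat\sigma_e\{n/(\hat\theta_eL)\}^{1/2}$, with $T_e=0$ if $\hat\theta_e=0$. Adaptive thresholding with parameter $\delta$ selects
$$\hat\Psi_{\rm at}(\delta)=\{e:|T_e|>\delta\}.$$

Our procedure has one parameter $\beta>0$, corresponding to a target error probability $p^{-\beta}$. It uses the two thresholds
$$\delta_0=\sqrt{4+2\beta},\qquad \delta_1=\sqrt{2+2\nu_n+2\beta},\qquad\text{where }\ \nu_n=\frac{\log\min(n,p)}{\log p}.$$
It maintains a $p\times p$ matrix $K$, initially the identity, and $W=(w_{ij})$ always denotes the inverse of the current $K$. Let $J_e$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Visit the pairs in any fixed order, and at $e=(i,j)$ do the following.

1. **Normalize.** For $l=i$ and then $l=j$, if $w_{ll}>1$, add $1-1/w_{ll}$ to the $(l,l)$ entry of $K$.
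2. **Forecast.** Put $f_e=I\{|w_{ij}|>1/(4\sqrt n)\}$. Set $g_e=f_e$ if at least $np$ pairs have already been selected, and $g_e=0$ otherwise.
3. **Threshold.** Put $\hat y_e=\operatorname{sgn}(T_e)I\{|T_e|>\delta_{g_e}\}$, and select $e$ if $\hat y_e\neq0$.
4. **Update.** If $|\hat y_e|\ne f_e$, add $bJ_e/(16\sqrt n)$ to $K$. Here $b=-\hat y_e$ if $f_e=0$, and $b=\operatorname{sgn}(w_{ij})$ if $f_e=1$.

Denote the selected set by $\hat\Psi_{\rm seq}(\beta)$. Lemma 2 shows that $K$ stays positive definite. Every change in $K$ has rank at most two, so the procedure takes $O(np^2+p^4)$ arithmetic operations. It requires no knowledge of $s$ or of the moments of $F$.

The set $\hat\Psi_{\rm seq}(\beta)$ always contains $\hat\Psi_{\rm at}(\delta_0)$. The two coincide when the latter has fewer than $np$ elements.

## 3 Theoretical properties

Throughout, $n\to\infty$, $p\to\infty$, $\log p=o(n)$ and $2\le s\le p$. We assume that the limits
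$$\alpha=\lim\frac{\log s}{\log p},\qquad \kappa=\lim\frac{\log\min(s,n)}{\log p}$$
exist, as they always do along a subsequence. For $0\le u\le1$ and $\beta\ge0$, define
$$A^*(u,\beta)=\sqrt{4+2\beta}+\sqrt{2+2u+2\beta}.$$

Let $Y_i=(X_i-\mathsf EX_i)/\sigma_{ii}^{1/2}$, where $\sigma_{ii}>0$. We use the two sets of conditions of Cai and Liu (2011). All constants in them are fixed and positive.

**(C1)** $\log p=o(n^{1/3})$, $\ \max_i\mathsf E\exp(\eta Y_i^2)\le K_1$, and $\min_{i,j}\mathsf{Var}(Y_iY_j)\ge\tau_0$.

**(C2)** $p\le c_1n^\gamma$, $\ \max_i\mathsf E|Y_i|^{4\gamma+4+\epsilon_0}\le K_1$, and $\min_{i,j}\mathsf{Var}(Y_iY_j)\ge\tau_0$.

For fixed $A>0$, let $\mathcal F(s,A)$ consist of the distributions that satisfy (1) and the condition in force, (C1) or (C2), and have at most $s$ nonzero entries in each row of $\Sigma$. Let $\mathcal G(s,A)$ consist of the nonsingular centered normal distributions with unit variances that satisfy (1) and the same row constraint.

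### 3.1 Support recovery

**Theorem 1.** *Let $\beta>0$ and $A\ge A^*(\kappa,\beta)$.*

*(i) Under (C1),*
$$\sup_{F\in\mathcal F(s,A)}\mathsf P\big(\hat\Psi_{\rm seq}(\beta)\ne\Psi\big)\le p^{-\beta+o(1)}.$$

*(ii) Under (C2), this supremum tends to zero.*

Thus every $A>2+\sqrt{2+2\kappa}$ suffices if $\beta$ is small enough. The proof shows that the signs of the entries are recovered as well.

### 3.2 Minimax lower bound

Neither the constant nor the exponent in Theorem 1 can be improved, even for normal data with known means and variances.

**Theorem 2.** *Let the infima below run over all estimators of $\Psi$.*

*(i) If $A<2+\sqrt{2+2\kappa}$, then*
$$\inf_{\hat\Psi}\sup_{F\in\mathcal G(s,A)}\mathsf P(\hat\Psi\ne\Psi)\to1 .$$

*(ii) If $A=A^*(\kappa,\beta)$ with $\beta>0$, then*
$$\inf_{\hat\Psi}\sup_{F\in\mathcal G(s,A)}\mathsf P(\hat\Psi\ne\Psi)\ge p^{-\beta-o(1)} .$$

Combining the two theorems gives the boundary (3).

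**Corollary 1.** *Assume (C1) or (C2), with constants for which the normal distributions satisfy the condition. The minimax error probability over $\mathcal F(s,A)$ tends to one if $A<2+\sqrt{2+2\kappa}$, and to zero if $A>2+\sqrt{2+2\kappa}$. In the second case, under (C1), it equals $p^{-\beta+o(1)}$ with*
$$\beta=\frac12\Big(\frac A2-\frac{1-\kappa}{A}\Big)^2-1-\kappa .$$

The last formula solves $A=A^*(\kappa,\beta)$. For example, if $\log n=o(\log p)$, the minimax error probability at $A=4$ is $p^{-17/32+o(1)}$ for every $s$.

### 3.3 Comparison with pairwise thresholding

A *pairwise score* is a family $h=(h_e)$ in which $h_{(i,j)}$ is a real measurable function of $(X_{ki},X_{kj})_{k\le n}$. The function may vary with the pair and with $n,p,s,A$. Examples are $|T_e|$ and the absolute values of the sample covariance, the sample correlation, Fisher's $z$ and Kendall's tau. Thresholding $h$ at a common level can return $\Psi$ only if every score in $\Psi$ exceeds every score outside $\Psi$.

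**Theorem 3.** *(i) If $A<2+\sqrt{2+2\alpha}$, then, with the infimum over all pairwise scores,*
$$\inf_h\sup_{F\in\mathcal G(s,A)}\mathsf P\Big(\min_{e\in\Psi}h_e\le\max_{e\notin\Psi}h_e\Big)\to1 .$$

*(ii) If $\beta>0$ and $A\ge A^*(\alpha,\beta)$, then both conclusions of Theorem 1, under (C1) and (C2) respectively, hold for $\hat\Psi_{\rm at}(\delta_0)$.*

Part (i) covers every way of choosing the level, including cross-validation and an oracle that knows $\Psi$. Adaptive thresholding therefore has the best constant among pairwise rules. That constant is the minimax one if and only if $\alpha=\kappa$, that is, $s\le np^{o(1)}$.

## 4 Discussion

Positive semidefiniteness provides a fast forecaster, but the underlying effect is more general. A support that can be read from a sample cannot carry more information than the sample does. The following finite-sample result makes this precise for discrete data.

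**Proposition 1.** *Let $\mathcal X$ be a finite set with $|\mathcal X|\ge2$, let $\phi_1,\dots,\phi_N:\mathcal X\to[-1,1]$, and let $0<\varepsilon<1$. Put*
$$M=4n\log_2|\mathcal X|,\qquad u=\sqrt{2\log(4N/\varepsilon)},\qquad v=\sqrt{2\log(4M/\varepsilon)}.$$
*Consider the distributions on $\mathcal X$ for which each $|\mathsf E\phi_l|$ is either zero or at least $(u+v)/\sqrt n$. There is an estimator based on $n$ independent observations that equals $\{l:\mathsf E\phi_l\ne0\}$ with probability at least $1-\varepsilon$ under each of them.*

For the mixed moments of fixed order $q$ of $p$ variables with values $\pm1$, and $n=p^{o(1)}$, this gives the constant $\sqrt{2q}+\sqrt2$. A union bound with one threshold gives $2\sqrt{2q}$. We claim neither optimality nor computational efficiency in this setting.

Our results have three limitations. First, they are first-order asymptotic statements and do not cover $A=2+\sqrt{2+2\kappa}$ exactly. We make no claim about the size of the gain at moderate $n$ and $p$. Second, the gain over adaptive thresholding occurs only when $s$ exceeds $n$ by a power of $p$. For sparser matrices, Theorem 2 says that the constant of adaptive thresholding cannot be improved. Third, Theorem 1 needs (1) for every nonzero entry. Adaptive thresholding with $\delta\ge2$ avoids false selections with high probability even when (1) fails. We do not know whether that property can be combined with the minimax constant when $\alpha>\kappa$.

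## 5 Proofs

An event is called *negligible* if its probability is $O(p^{-M})$ for every fixed $M$. All bounds are uniform over the distributions and pairs under discussion. Constants $c,C>0$ may change from line to line, and $\|\cdot\|$ is the spectral norm.

We use the following standard consequence of Bernstein's inequality. If $(V_k,V_k')$ are i.i.d. centered jointly normal pairs with $\mathsf{Var}(V_1)\mathsf{Var}(V_1')\le v^2$, then
$$\mathsf P\Big(\Big|\frac1n\sum_{k=1}^n(V_kV_k'-\mathsf EV_1V_1')\Big|>vu\Big)\le2e^{-cn\min(u^2,u)},\qquad u>0. \tag{4}$$

Three lemmas are needed. The first concerns a single statistic $T_e$. Write $y_e=\operatorname{sgn}(\sigma_e)$.

**Lemma 1.** *Fix $A,\varepsilon>0$. For each $F\in\mathcal F(s,A)$ there is an event $\mathcal H$ whose complement is negligible under (C1), and has probability $o(1)$ under (C2), with the following property. For all large $n$, all $e$ and all $t\in[0,A]$,*
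$$\mathsf P(|T_e|>t,\ \mathcal H)\le p^{-t^2/2+\varepsilon}\quad\text{if }y_e=0,$$
$$\mathsf P(y_eT_e\le t,\ \mathcal H)\le p^{-(A-t)^2/2+\varepsilon}\quad\text{if }y_e\ne0 .$$

**Proof of Lemma 1.** By invariance we may take $X_i=Y_i$, so that $\tau_0\le\theta_e\le C$. Fix a small $\varepsilon'>0$, and let $\mathcal H$ be the event that
$$\max_e|\hat\theta_e-\theta_e|\le\varepsilon'\quad\text{and}\quad\max_i\bar X_i^2\le\varepsilon'\sqrt{L/n}.$$
Lemma 2 of Cai and Liu (2011) gives $\max_e|\hat\theta_e-\theta_e|\le\varepsilon'$ and $\max_i|\bar X_i|\le C\sqrt{L/n}$ outside an exceptional event. That event has probability $O(p^{-M})$ for any given $M$ under (C1), with $C$ depending on $M$, and probability $o(1)$ under (C2). So $\mathcal H$ has the stated probability.

Under (C2), put $m=4\gamma+4+\epsilon_0$ and $u=n^{1/4}/L$, and add to $\mathcal H$ the requirement $\max_{k,i}|X_{ki}|\le u$. It fails with probability at most $npK_1u^{-m}=o(1)$.

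Let $Z_e=(n\theta_eL)^{-1/2}\sum_k(X_{ki}X_{kj}-\sigma_e)$. We claim that, uniformly in $0\le x\le A$,
$$\mathsf P(|Z_e|\ge x,\ \mathcal H)\le p^{-x^2/2+o(1)}. \tag{5}$$
Under (C1), the summands have variance $\theta_e\ge\tau_0$ and a bounded exponential moment. Bernstein's inequality gives the bound $2\exp\{-x^2L/(2+Cx\sqrt{L/n})\}$, which implies (5).

Under (C2), on $\mathcal H$ we may replace $X_{ki}X_{kj}$ by $X_{ki}X_{kj}I\{|X_{ki}X_{kj}|\le u^2\}$. This changes the mean by at most $K_1u^{2-m}=o(n^{-1/2})$ and leaves the variance at most $\theta_e+o(1)$. Since $u^2\sqrt{L/n}\to0$, Bernstein's inequality for bounded variables gives (5).

Finally, $\hat\sigma_e=\frac n{n-1}(n^{-1}\sum_kX_{ki}X_{kj}-\bar X_i\bar X_j)$. Hence on $\mathcal H$, for large $n$,
$$T_e=c_e\Big(\sigma_e\sqrt{\frac n{\theta_eL}}+Z_e+d_e\Big),\qquad |c_e-1|+|d_e|\le C\varepsilon'.$$
The first event in the lemma forces $|Z_e|\ge t-C\varepsilon'$. By (1), the second forces $|Z_e|\ge A-t-C\varepsilon'$. Apply (5) with $\varepsilon'$ small enough. ∎

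The second lemma is the mistake bound. By the *oracle run* we mean the procedure of Section 2 with $\hat y_e$ replaced by $y_e$ at every pair. This run is deterministic.

**Lemma 2.** *In every run, $K$ remains positive definite. If all nonzero correlations have absolute value at least $n^{-1/2}$, then in the oracle run $f_e\ne|y_e|$ for at most $45np$ pairs.*

**Proof of Lemma 2.** An addition in Step 1 keeps $K$ positive definite and decreases $W$ in the semidefinite order. By the Sherman–Morrison formula, it makes $w_{ll}$ equal to one. After Step 1, therefore, $w_{ii},w_{jj},|w_{ij}|\le1$.

Put $\lambda=1/(16\sqrt n)$. Step 4 replaces $K$ by $K^{1/2}(I+\lambda bW^{1/2}J_eW^{1/2})K^{1/2}$. The nonzero eigenvalues of $\lambda bW^{1/2}J_eW^{1/2}$ are
$$x_\pm=\lambda b\big(w_{ij}\pm\sqrt{w_{ii}w_{jj}}\big).$$
They satisfy $|x_\pm|\le2\lambda\le1/8$ and $x_+^2+x_-^2\le4\lambda^2$. This proves the first assertion.

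Let $R$ be the correlation matrix, put $Q=(q_{ij})=(I+R)/2$, and define
$$\Phi(K)=\operatorname{tr}(QK)-\log\det K.$$
Initially $\Phi=p$. Apply the inequality $x-\log x\ge1$ to the eigenvalues of $Q^{1/2}KQ^{1/2}$. Since $Q\succeq I/2$, this gives
$$\Phi(K)\ge p+\log\det Q\ge p-p\log2. \tag{6}$$

An addition in Step 1 changes $\Phi$ by $1-1/w_{ll}-\log w_{ll}\le0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, an update in Step 4 changes $\Phi$ by
$$2\lambda bq_{ij}-\log(1+x_+)-\log(1+x_-)\le2\lambda b(q_{ij}-w_{ij})+4\lambda^2 .$$
In the oracle run there are two kinds of update.

- If $f_e=0$ and $y_e\ne0$, then $bq_{ij}\le-8\lambda$ and $|w_{ij}|\le4\lambda$.
- If $f_e=1$ and $y_e=0$, then $q_{ij}=0$ and $bw_{ij}>4\lambda$.

In both cases $b(q_{ij}-w_{ij})\le-4\lambda$, so $\Phi$ falls by at least $4\lambda^2=1/(64n)$. By (6), there are at most $(64\log2)np<45np$ updates. ∎

The third lemma shows that sample covariances of nearly independent normal variables have large maxima.

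**Lemma 3.** *Let $\mathbf U_1,\dots,\mathbf U_n$ be i.i.d. $N(0,\Gamma)$, where $\|\Gamma-I\|\le\zeta$ and $0<\zeta=\zeta_n\to0$. Let $I_1,I_2$ be disjoint index sets, and let $E\subset I_1\times I_2$ satisfy $|E|\ge p^{\omega-o(1)}$ for a fixed $\omega>0$. For nonrandom signs $b_e$, put*
$$Z^*=\max_{e=(i,j)\in E}\ \frac{b_e}{\sqrt{nL}}\sum_{k=1}^n(U_{ki}U_{kj}-\Gamma_{ij}).$$
*Fix $x>0$. If $x^2<2\omega$, then $\mathsf P(Z^*\ge x)\to1$. If $x^2\ge2\omega$, then $\mathsf P(Z^*\ge x)\ge p^{\omega-x^2/2-o(1)}$.*

**Proof of Lemma 3.** Fix a small $\varepsilon>0$. Write $\mathbf U_k=\sqrt{1-\zeta}\,\boldsymbol\xi_k+\mathbf V_k$, with independent $\boldsymbol\xi_k\sim N(0,I)$ and $\mathbf V_k\sim N(0,\Gamma-(1-\zeta)I)$. Each $V_{ki}$ has variance at most $2\zeta$. For $i\ne j$,
$$U_{ki}U_{kj}-\Gamma_{ij}-\xi_{ki}\xi_{kj}=-\zeta\xi_{ki}\xi_{kj}+\sqrt{1-\zeta}\,(\xi_{ki}V_{kj}+V_{ki}\xi_{kj})+(V_{ki}V_{kj}-\Gamma_{ij}).$$
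Apply (4) with $v=2\sqrt\zeta$ to each of the four products, and take a union bound over pairs. Outside a negligible event,
$$Z^*\ge\max_{e\in E}\frac{b_e\langle\xi^i,\xi^j\rangle}{\sqrt{nL}}-\varepsilon,\qquad\text{where }\ \xi^i=(\xi_{1i},\dots,\xi_{ni}). \tag{7}$$

By (4) again, outside a negligible event the vectors $\xi^i$, $i\in I_1$, have squared lengths at least $(1-\varepsilon)n$ and pairwise cosines at most $\varepsilon$ in absolute value. Condition on such vectors. The variables $N_e=b_e\langle\xi^i,\xi^j\rangle/|\xi^i|_2$, $e\in E$, are then centered and jointly normal, with unit variances and correlations at most $\varepsilon$.

Let $N_0'$ and $(N_e')$ be independent standard normal variables, and put $t=(x+\varepsilon)\sqrt{L/(1-\varepsilon)}$. Slepian's inequality gives, conditionally,
$$\mathsf P\big(\max_eN_e\ge t\big)\ge\mathsf P\big(\sqrt{1-\varepsilon}\,\max_eN_e'+\sqrt\varepsilon\,N_0'\ge t\big). \tag{8}$$
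The event on the left, together with (7), implies $Z^*\ge x$.

Put $x_\varepsilon=(x+\varepsilon)/(1-\varepsilon)$. If $x^2<2\omega$, choose $\varepsilon$ so that $x_\varepsilon^2<2\omega$. The right side of (8) then tends to one. If $x^2\ge2\omega$, restrict to $N_0'\ge0$ to bound it below by
$$\tfrac12\mathsf P\big(\max_eN_e'\ge x_\varepsilon\sqrt L\big)\ge p^{\omega-x_\varepsilon^2/2-o(1)}.$$
Subtract the negligible probabilities and let $\varepsilon\downarrow0$. ∎

**Proof of Theorems 1 and 3(ii).** By (1), the nonzero correlations have absolute value at least $A\sqrt{\tau_0L/n}$. This exceeds $n^{-1/2}$ for large $n$, so Lemma 2 applies.

Let $g_e^o$ be the value of $g_e$ in the oracle run. Up to its first wrong decision, the actual run uses the same thresholds as the oracle run. Therefore
$$\{\hat y_e\ne y_e\text{ for some }e\}\subset\bigcup_e\big\{\operatorname{sgn}(T_e)I\{|T_e|>\delta_{g_e^o}\}\ne y_e\big\}. \tag{9}$$
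This first-error argument is familiar from successive cancellation decoding (Arıkan, 2009). The thresholds on the right of (9) are nonrandom, so Lemma 1 applies to each event separately.

By Lemma 2, at most $np+45np$ pairs have $g_e^o=0$ and $y_e\neq0$. Their number is also at most $|\Psi|\le ps$. If $g_e^o=1$ for some $e$, then $ps\ge|\Psi|\ge np$. In that case $n\le s\le p$, so $\nu_n=\kappa+o(1)$ and $A-\delta_1\ge\delta_0-o(1)$. The pairs thus fall into four groups, the last two of which may be empty.

| Group | Number of pairs, at most | Probability of error on $\mathcal H$ per pair, at most |
|---|---|---|
| $g_e^o=0,\ y_e=0$ | $p^2$ | $p^{-2-\beta+\varepsilon}$ |
| $g_e^o=0,\ y_e\ne0$ | $46p\min(s,n)$ | $p^{-1-\kappa-\beta+\varepsilon}$ |
| $g_e^o=1,\ y_e=0$ | $45p^{1+\nu_n}$ | $p^{-1-\nu_n-\beta+\varepsilon}$ |
| $g_e^o=1,\ y_e\ne0$ | $p^2$ | $p^{-2-\beta+\varepsilon+o(1)}$ |

The union in (9) has probability at most $p^{-\beta+\varepsilon+o(1)}+\mathsf P(\mathcal H^c)$. Since $\varepsilon$ is arbitrary, Theorem 1 follows.

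For $\hat\Psi_{\rm at}(\delta_0)$ only the first two groups occur. The second has at most $ps$ pairs. When $A\ge A^*(\alpha,\beta)$, each has error probability at most $p^{-1-\alpha-\beta+\varepsilon}$ on $\mathcal H$. This proves Theorem 3(ii). ∎

**Proof of Theorem 2.** Fix $a>\max(A,2)$ and put
$$\rho=a\sqrt{L/n},\qquad p_1=\lfloor p/2\rfloor,\qquad d=\max\{1,\lfloor\min(s,n)/L^3\rfloor\},\qquad z=4d/p_1 .$$
Then $d=p^{\kappa+o(1)}$ and $z=p^{\kappa-1+o(1)}$. For large $n$, $d\le\min(s-1,p_1)$.

*Step 1: the prior.* Consider the bipartite graphs between $I_1=\{1,\dots,p_1\}$ and $I_2=\{p_1+1,\dots,2p_1\}$ with all degrees at most $d$. Identify a graph with its edge set, and draw $G$ from this family with probability proportional to $z^{|G|}$. Independently draw i.i.d. uniform signs $S=(S_e)_{e\in I_1\times I_2}$, and set
$$\Sigma_{S,G}=I+\rho\sum_{e\in G}S_eJ_e .$$
The observations are drawn from $N(0,\Sigma_{S,G})$ if this matrix is positive definite, and from $N(0,I)$ otherwise. Call $(S,G)$ *good* if
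$$|G|\ge p_1d/8\qquad\text{and}\qquad\|\Sigma_{S,G}-I\|\le\zeta:=\max(\rho,aL^{-1/4}).$$
We show that $(S,G)$ is good outside a negligible event.

Let $N_m$ count the graphs in the family with $m$ edges. If $m\le p_1d/4$, such a graph has at most $p_1/4$ vertices of degree $d$ on each side. At least $(3p_1/4)^2-m\ge p_1^2/4$ different edges can then be added without leaving the family. Double counting gives $(m+1)N_{m+1}\ge N_mp_1^2/4$. Hence
$$\frac{\mathsf P(|G|=m+1)}{\mathsf P(|G|=m)}\ge\frac{p_1d}{m+1}\ge2\qquad(m\le p_1d/4),$$
and so $\mathsf P(|G|<p_1d/8)\le2^{2-p_1d/8}$.

If $d=1$, then $\|\Sigma_{S,G}-I\|\le\rho$ always. If $d>1$, then $d\le n/L^3$. For fixed symmetric $p\times p$ matrices $B_e$, Theorem 4.1 of Tropp (2012) states that
$$\mathsf P\Big(\Big\|\sum_eS_eB_e\Big\|\ge t\Big)\le2p\exp\Big\{-\frac{t^2}{2\|\sum_eB_e^2\|}\Big\}.$$
Here $\sum_{e\in G}J_e^2$ is the diagonal matrix of degrees. Taking $t=\sqrt d\,L^{3/4}$ shows that $\|\Sigma_{S,G}-I\|\le aL^{-1/4}$ except with probability $2p\exp(-L^{3/2}/2)$. This proves the claim.

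For good $(S,G)$, the support is $G$ and $\theta_e=1+\rho^2$ for $e\in G$. Since $a>A$, the distribution belongs to $\mathcal G(s,A)$ for large $n$. The maximal error probability of any estimator is therefore at least its Bayes error probability minus a negligible term.

*Step 2: deleting one edge.* Fix a good $(S,G)$. Write $\Sigma=\Sigma_{S,G}$ and $\Omega=\Sigma^{-1}$, and put
$$\mathbf U_k=\Omega\mathbf X_k\sim N(0,\Omega),\qquad \Delta=\frac1n\sum_{k=1}^n\mathbf U_k\mathbf U_k^T-\Omega .$$
For large $n$, $\|\Omega-I\|\le2\zeta$. By (4), $\max_{i,j}|\Delta_{ij}|\le(L/n)^{1/4}$ outside a negligible event.

For $e=(i,j)\in G$, the matrix $\Sigma'=\Sigma-\rho S_eJ_e$ is positive definite. Let $\Lambda_e$ be the log-likelihood ratio of $\Sigma'$ to $\Sigma$. Denote by $\Omega_{[e]}$ and $\Delta_{[e]}$ the $2\times2$ principal submatrices on $\{i,j\}$, and put
$$D=\rho S_e\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=D\Omega_{[e]},\qquad H=(I-B)^{-1}D .$$
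The Woodbury identity and the matrix determinant lemma give
$$\Lambda_e=-\frac n2\Big[\log\det(I-B)+\operatorname{tr}\{(I-B)^{-1}B\}\Big]-\frac n2\operatorname{tr}(H\Delta_{[e]}).$$
The square bracket equals $\frac12\operatorname{tr}(B^2)+O(\rho^3)=\rho^2(1+o(1))$. Also $H=D+O(\rho^2)$. Thus, outside a negligible event and uniformly in $e\in G$,
$$\Lambda_e/L=-\frac{a^2}2-aS_e\sqrt{n/L}\,\Delta_{ij}+o(1). \tag{10}$$

Let $\pi$ be the posterior distribution of the graph given $S$ and the data. The graph $G\setminus\{e\}$ belongs to the family, and
$$\pi(G\setminus\{e\})/\pi(G)=z^{-1}\exp(\Lambda_e).$$
Define $x(a)=a/2-(1-\kappa)/a$, which is positive. Fix $x>x(a)$ and put $c_0=a\{x-x(a)\}/2$. By (10), if $-S_e\sqrt{n/L}\,\Delta_{ij}\ge x$ for some $e\in G$, then for large $n$ the posterior ratio is at least $p^{c_0}$. This forces $\pi(G)\le p^{-c_0}$.

Apply Lemma 3 with $\Gamma=\Omega$, $E=G$, $b_e=-S_e$ and $\omega=1+\kappa$, and average over $(S,G)$. This gives
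$$\mathsf P\big(\pi(G)\le p^{-c_0}\big)\ge\begin{cases}1-o(1),&x^2<2+2\kappa,\\ p^{1+\kappa-x^2/2-o(1)},&x^2\ge2+2\kappa.\end{cases} \tag{11}$$

*Step 3: conclusion.* The function $x(\cdot)$ is continuous and increasing, and direct calculation gives
$$x\big(A^*(\kappa,\beta)\big)=\sqrt{2+2\kappa+2\beta}.$$
Given $S$ and the data, an estimator $\hat\Psi$ is correct with probability $\pi(\hat\Psi)$.

For (i), choose $a<A^*(\kappa,0)$ and then $x\in(x(a),\sqrt{2+2\kappa})$. By (11),
$$\mathsf P(\hat\Psi=G)\le\mathsf E\big[\pi(\hat\Psi)I\{\pi(\hat\Psi)\le p^{-c_0}\}\big]+\mathsf P\big(\pi(G)>p^{-c_0}\big)\to0 .$$

For (ii), we use the inequality $\mathsf P(\hat\Psi\ne G)\ge\frac12\mathsf P(\pi(G)\le\frac12)$. To verify it, condition on $S$ and the data. If $\pi(\hat\Psi)\le\frac12$, the conditional error probability is at least $\frac12$. Otherwise, $\pi(G)\le\frac12$ implies $G\ne\hat\Psi$. By (11), the Bayes error probability is therefore at least $p^{1+\kappa-x^2/2-o(1)}$ whenever $a>A$ and $x>x(a)$. Let $a\downarrow A$ and $x\downarrow\sqrt{2+2\kappa+2\beta}$. ∎

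**Proof of Theorem 3(i).** If $\alpha=0$, put $\alpha'=0$. Otherwise choose $\alpha'\in(0,\alpha)$ with $A<2+\sqrt{2+2\alpha'}$. Next choose $a>A$ and $t\in(0,2)$ such that
$$0<a-t<\sqrt{2+2\alpha'}.$$
Put $\rho=a\sqrt{L/n}$ and $\ell=\max\{2,\lfloor p^{\alpha'}\rfloor\}$. Then $\alpha'<1$, and $\ell\le s$ for large $n$. Fix a small $\varepsilon>0$. The constants below do not depend on $\varepsilon$ or on the scores.

Write $v_{ij}=n^{-1}\sum_kX_{ki}X_{kj}$, and define
$$\mathcal R_e=\big\{|\sqrt{n/L}\,v_{ij}-t|\le\varepsilon,\ |v_{ii}-1|\le\varepsilon,\ |v_{jj}-1|\le\varepsilon\big\}.$$
Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of $n$ independent centered normal pairs with unit variances and correlations $0$ and $\rho$, respectively. Under $\mathsf P_0$, given $(X_{ki})_{k\le n}$, the variable $\sqrt n\,v_{ij}$ is $N(0,v_{ii})$. Together with (4), this gives $\mathsf P_0(\mathcal R_e)\ge p^{-t^2/2-C\varepsilon}$ for large $n$. On $\mathcal R_e$,
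$$\log\frac{d\mathsf P_1}{d\mathsf P_0}=-\frac n2\log(1-\rho^2)+\frac{n\rho v_{ij}}{1-\rho^2}-\frac{n\rho^2(v_{ii}+v_{jj})}{2(1-\rho^2)}\ge\Big(at-\frac{a^2}2-C\varepsilon\Big)L. \tag{12}$$

Let $h_0$ be a median of $h_e$ when $e$ is uniform over all pairs and its data are drawn from $\mathsf P_0(\cdot\mid\mathcal R_e)$. Put
$$q_e^+=\mathsf P_0(h_e\ge h_0\mid\mathcal R_e),\qquad q_e^-=\mathsf P_0(h_e\le h_0\mid\mathcal R_e).$$
Each has average at least $1/2$ over all pairs.

Choose $\lfloor p/\ell\rfloor$ disjoint blocks of $\ell$ indices, treat the remaining indices as singleton blocks, and let $\Psi$ be the set of pairs within a block. Under a uniformly random choice of blocks, every pair is equally likely to lie in $\Psi$. So the blocks can be fixed in such a way that $q_e^-$ has average at least $1/2$ over $\Psi$. Since $|\Psi|\asymp p\ell=o(p^2)$, the average of $q_e^+$ over the other pairs is at least $1/3$ for large $n$.

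Let $\Sigma$ have unit diagonal, entries $\rho$ on $\Psi$ and zeros elsewhere. Then $\Sigma\succeq(1-\rho)I$, and $N(0,\Sigma)\in\mathcal G(s,A)$ for large $n$. Under this distribution consider
$$N_0=\sum_{e\notin\Psi}I\{\mathcal R_e,\ h_e\ge h_0\},\qquad N_1=\sum_{e\in\Psi}I\{\mathcal R_e,\ h_e\le h_0\}.$$
These sums have $m_0\asymp p^2$ and $m_1\asymp p^{1+\alpha'}$ terms. Put $x_0=t$ and $x_1=a-t$. The bound on $\mathsf P_0(\mathcal R_e)$ and (12) give
$$\mathsf EN_r\ge\tfrac13m_r\,p^{-x_r^2/2-C\varepsilon},\qquad r=0,1.$$
Both expectations tend to infinity if $\varepsilon$ is small.

For distinct pairs $e=(i,j)$ and $e'=(i',j')$, Isserlis' formula gives $\mathsf{Var}(X_iX_j+X_{i'}X_{j'})=2+O(\rho)$. If both pairs index terms of $N_r$, then $\mathcal R_e\cap\mathcal R_{e'}$ implies
$$\sqrt{n/L}\,|v_{ij}+v_{i'j'}-\sigma_e-\sigma_{e'}|\ge2(x_r-\varepsilon).$$
Bernstein's inequality therefore gives $\mathsf P(\mathcal R_e\cap\mathcal R_{e'})\le p^{-x_r^2+C\varepsilon}$.

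Two terms are independent unless some block meets both pairs. In $N_r$ this happens for $O(m_r^2\ell/p)$ choices of $(e,e')$. Consequently
$$\frac{\mathsf{Var}(N_r)}{(\mathsf EN_r)^2}\le\frac1{\mathsf EN_r}+Cp^{\alpha'-1+C\varepsilon}\to0$$
for small $\varepsilon$. By Chebyshev's inequality, $N_0$ and $N_1$ are both positive with probability tending to one, uniformly in $h$. On that event $\min_{e\in\Psi}h_e\le h_0\le\max_{e\notin\Psi}h_e$. ∎

**Proof of Proposition 1.** We combine counting by small samples, as in Blum, Ligett and Roth (2008), with the halving algorithm (see Littlestone, 1988). Roth and Roughgarden (2010) used a similar combination for private query answering.

By Hoeffding's inequality, an average of $\phi_l$ over $m$ observations deviates from its mean by $x/\sqrt m$ or more with probability at most $2e^{-x^2/2}$. Take $m=4n$ and $x=u$. Under each distribution in the class, thresholding the absolute averages at $u/(2\sqrt n)$ returns the support with positive probability. Every possible support is thus the image of a point of $\mathcal X^{4n}$ under one fixed map, and there are at most $2^M$ of them.

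Now use $n$ observations, with averages $\bar\phi_l$, and visit $l=1,\dots,N$. Forecast whether $l$ is in the support by a majority vote of the possible supports that agree with all earlier decisions. Break ties, including an empty vote, by a fixed rule. Select $l$ if $\sqrt n|\bar\phi_l|>v$ after a forecast of inclusion, or if $\sqrt n|\bar\phi_l|>u$ after a forecast of exclusion.

In the oracle run, each wrong forecast removes at least half of the remaining supports, so at most $M$ forecasts are wrong. A wrong decision requires $\sqrt n|\bar\phi_l-\mathsf E\phi_l|\ge u$ after a correct forecast, and $\sqrt n|\bar\phi_l-\mathsf E\phi_l|\ge v$ after a wrong one. As in (9), the error probability is at most $2Ne^{-u^2/2}+2Me^{-v^2/2}=\varepsilon$. ∎
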